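# Sequential Transfer on a Budget: Tight Bounds for Learning the Order of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that faces a Markov chain of reinforcement learning tasks and may query a generative model at most $n$ times in each. Its competitor knows the tasks and the chain, uses $b$ queries per task, and plans over blocks of $m$ tasks. We show that the budget needed to learn to match this competitor is not $b$ but $mb$. First, we construct a known library of distinct tasks on which every learner needs $\exp(\Omega(mb/n))$ training tasks, up to a polynomial factor. Then, we give an algorithm that needs only polynomially many tasks once $n$ exceeds $mb$ by a polylogarithmic factor. It knows neither the tasks nor the chain and makes no rank or separation assumption. Finally, for constant $b$, we match the lower bound below this threshold: the number of tasks is $\exp(\widetilde\Theta(m/n))$.

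## 1. Introduction

An agent that meets related tasks one after another can reuse two kinds of knowledge: what the tasks are, and the order in which they tend to come. Tirinzoni, Poiani and Restelli (2020) study both. In their setting, $k$ Markov decision processes (MDPs) alternate according to a hidden Markov chain. In each task the agent has a limited number of queries with which to choose a policy. They learn the MDPs and the chain by a spectral method, and then use the chain to discard unlikely tasks before making any query.

That learning step has two requirements. It samples every state-action pair in every task, although the point of transfer is to avoid doing so. It also needs the task models to be linearly independent. We ask how far one can go without either requirement. (1) How small can the per-task budget be if the number of training tasks is to stay polynomial? (2) How many tasks are needed below that budget?

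The natural competitor is an *informed* agent, which knows the environment and spends $b$ queries on each task of a block of $m$. For independent tasks and constant $b$ and horizon, uniformly random queries let a learner with a constant budget catch up after polynomially many tasks. Temporal correlations change this.

In Section 3, we show that a learner with budget $n$ may need exponentially many tasks in $mb/n$, even if it knows every MDP and how often each occurs. To learn in polynomially many tasks, it must afford in *each* task nearly what the informed agent spends on the *whole block*.

In Section 4, we show that this is the right threshold. We also show that, for constant $b$, the exponent $m/n$ is right up to logarithmic factors. Uniform exploration gives exponent $m$.

## 2. Preliminaries

All tasks share $S$ states, $A$ actions, $U$ reward values in $[0,1]$, a discount factor $\gamma$ and an initial state $s_0$. A *query* is a state-action pair $z$. In task $\theta$ it returns a reward and a next state, drawn afresh from a law $\theta_z$ on $Y=SU$ outcomes.

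A *model* consists of $k\ge3$ tasks, not necessarily distinct, a task-transition matrix and an initial law. We write $\mathrm{TV}$ for total variation, $\mathrm{Ent}$ for entropy, and $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Logarithms are natural, and $C$ denotes a large absolute constant.

**Budgeted Transfer Setting.** The *environment* $E$ is a model whose initial law is stationary. Its mixing time is at most a known $\tau$: from any task, the law $\tau$ steps later is within $1/4$ of stationarity in total variation.

A *$b$-strategy* $\sigma$ handles a block of $m$ consecutive tasks. In task $t$ it makes at most $b$ adaptive queries, outputs a policy $\pi_t$, and moves on. Its value is
$$\mathrm{Val}_E(\sigma)=\frac{1-\gamma}{m}\sum_{t=1}^m\mathbb E\,V^{\pi_t}_{\theta_t}(s_0)\in[0,1].$$
The distance $d_b(E,E')$ is the supremum, over $b$-strategies, of the total variation between the laws of the transcript in the two models.

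A *learner with budget $n$* faces $h$ consecutive tasks and makes at most $n$ queries in each. It then returns a model, or a strategy that is evaluated on a fresh stationary block.

## 3. Hardness of Learning the Inter-Task Dynamics

### 3.1. The Hard Instance

Fix $m\ge40$ and $n\ge b\ge1$. Let $L=\lfloor m/10\rfloor-1$, and let $M$ be the least power of two with $M\ge10(mn+1)$. The actions form the group $G=\{0,\dots,M-1\}$ under bitwise addition $\oplus$.

Every state is absorbing. Besides $s_0$ there are a *label* state, a *mask* state and $3n$ *cue* states, and in these the action has no effect. For $v\in G$ and $i\in\{0,\dots,n\}$, let
$$x_{v,i}=\frac{1+\cos\varphi_{v,i}}2,\qquad \varphi_{v,i}=\frac{2\pi i+a_v}{n+1},\qquad a_v=\frac{\pi(2v+1)}{2M}.$$

Each task holds a *carry* $v\in G$. There are three kinds of tasks.

- In $\mathrm{start}(v)$, the label reveals that this is a start task with carry $v$.
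- In $\mathrm{lock}(t,j,v,i)$, where $t\in[L]$ and $j\in[3n]$, the label reveals only $t$. Cue state $j$ pays $1$, and the mask state pays a Bernoulli reward with mean $x_{v,i}$.
- In $\mathrm{exam}(v)$, the label reveals only that this is an exam. Action $v$ pays $1$ at $s_0$.

The labels are $L+M+1$ equally spaced deterministic rewards in $[0,1]$. All other rewards are zero. The *phase* of a task is its kind, together with $t$ for a lock task.

The chain depends on a *key*, which consists of sets $D_t\subseteq[3n]$ of size $b$ and elements $c_t\in G$, for $t\in[L]$.

- A start task is followed by lock tasks $t=1,\dots,L$.
- If lock task $t$ is entered with carry $v$, then $j$ and $i$ are drawn uniformly. Its carry is $v\oplus c_t$ if $j\in D_t$, and $v$ otherwise.
- Lock task $L$ is followed by the exam with the same carry.
- An exam repeats with probability $1-1/(L+1)$. Otherwise it is followed by a uniformly drawn start task.

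### 3.2. Sample Complexity Analysis

**Theorem 1.** *The library above has $k\le30m^2n^3$ tasks, and the mean rewards of any two differ by at least $1/k^2$ at some pair. All keys give the same positive stationary law and mixing time at most $14m$. Moreover:*

1. *For each key, some $b$-strategy has value at least $2/5$. It outputs an optimal policy in every task from the first start task onwards.*
2. *For every learner with budget $n$ that trains on $h$ tasks and returns an $n$-strategy $\hat\sigma$, there is a key for which*
$$\mathbb E\,\mathrm{Val}(\hat\sigma)\le\frac1{20}+20mn(h+m)\exp\Big(-\frac{mb}{90n}\Big).$$

The proof is in Appendix A. The informed agent follows the carry by watching the $b$ cues that affect it. The learner can watch a third of all cues. Still, in each lock task it misses a relevant one with probability of order $b/n$, and these misses scramble the carry. The mask makes the tasks distinct while hiding the carry from $n$ samples.

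Half of all tasks are exams, and a wrong action in an exam loses $1/(1-\gamma)$. Hence the learner also fails to be $\epsilon$-optimal on a constant fraction of tasks, for every $\epsilon<1/(1-\gamma)$.

## 4. Learning Sequentially-Related Tasks on a Budget

### 4.1. The Algorithm

The algorithm has a power of two $R$, an integer $r$, a tolerance $\zeta_0$ and a number of rounds $N_0$ as parameters. They are set in Appendix B. Each round skips $\tau\lceil\log_2(2N_0/\delta)\rceil$ tasks and then uses one block.

A *history* $f$ lists some of the queries made in the block, with their outcomes and positions, and gives the position of the current task.

**Step 1. Forecasting.** The algorithm keeps a posterior over a finite grid of models, starting from the uniform prior. Let $Q$ be the resulting mixture at the start of the round. Let $Q^R_z(\cdot|f)$ be the law it predicts for $R$ repetitions of $z$ in the current task.

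**Step 2. Choosing informative queries.** For a law $p$ on $R$ outcomes with first marginal $p_1$, define the index
$$\Psi(p)=\mathrm{Ent}(p_1)-\mathrm{Ent}(p)/R.$$
The rule $g_Q$ maps $f$ to a maximizer of $z\mapsto\Psi(Q^R_z(\cdot|f))$.

For any rule $g$, to *sketch* a history means to draw $\nu$ uniformly from $\{0,\dots,R-1\}$ and extend the history by $\nu$ successive queries chosen by $g$.

**Step 3. Running an experiment.** Divide the block into $B=mb$ *slots*, $b$ per task. A *plan* marks at most $r$ slots. It assigns a query to each marked slot and declares the slot *flagged* or not. The number of plans is $\Pi\le(2BSA+1)^r$.

The experiment $\mathsf X(g)$ draws a plan uniformly. It keeps a *primary* history and the *full* history of all its queries. In each slot it does the following.

1. It sketches the primary history.
2. It sketches the full history. These queries do not enter the primary history.
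3. If the slot is marked, it makes the assigned query $R+1$ times. These queries enter the primary history only if the slot is flagged.

In the *light* variant, $r=1$ and sketches are made only in the first slot of each task.

The round runs an audited version $\mathsf X^+(g_Q)$. With probability $1/2$ this is $\mathsf X(g_Q)$. Otherwise it draws $c\in[2BR]$ and $z$ uniformly, and runs $\mathsf X(g_Q)$ until the $c$-th call of the rule, if there is one. There it queries $z$ exactly $R$ times and stops. All random choices are part of the transcript. Each task receives at most $4bR$ queries, or $4R$ in the light variant.

**Step 4. Returning a model.** After $N_0$ rounds, the algorithm picks one round uniformly. It returns any model $\hat E$ whose transcript law under that round's audited experiment is within $\zeta_0$ of the law under that round's $Q$. If there is no such model, it returns an arbitrary one.

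### 4.2. Sample Complexity Analysis

**Theorem 2.** *Let $\alpha,\delta\in(0,1/2]$ and $\ell=\log(kSAUmn/\alpha)$. With suitable parameters, the algorithm has budget $n$ and achieves $d_b(E,\hat E)\le\alpha$ with probability at least $1-\delta$, using the following numbers of tasks.*

1. *If $n\ge Cmb\,\ell^4/\alpha^3$, then $h\le\tau\cdot\mathrm{poly}(k,S,A,U,m,n,1/\alpha,1/\delta)$.*
2. *If $n\ge Cb\,\ell^2$, then*
$$h\le\frac{\tau}{\delta^2}\exp\Big(\frac C\alpha\Big(\ell^2+\ell^6\,\frac{mb^2}{n}\Big)\Big).$$

The proof is in Appendix B. After a sketch, any single query carries only $O(\log k/R)$ further information about the task, on average. When $R\gg mb$, this lets us simulate every strategy from the sketches alone.

For smaller $R$ the simulation is far from correct, and we correct it in two stages. First we expand in the difference between real and simulated answers, with a damping factor that makes the expansion converge. Then we expand the damping factor around a forecast of it. Both series can be cut at order $\widetilde O(1+B/R)$. Each remaining term involves only that many of the strategy's queries, so a random plan can guess them.

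Combining the two theorems answers both questions.

**Corollary 1.** *Fix $\gamma$, and consider the environments with $k,S,A,U,\tau\le(mb)^6$. Let $h^*$ be the least $h\ge1$ such that, in all of them, some learner with budget $n$ returns a $b$-strategy whose expected value is within $1/10$ of the best. With constants depending on $\gamma$:*

1. *$h^*$ is polynomial in $mb$ if $n\ge Cmb\log^4(mb)$, and superpolynomial if $b\le n=o(mb/\log(mb))$.*
2. *If $b$ is also fixed and $C\log^2m\le n\le m$, then*
$$\frac m{90n}-O(\log m)\le\log h^*\le O\Big(\frac mn\log^6m\Big).$$

### 4.3. Discussion

The hard library is linearly dependent, so Theorem 1 does not contradict the spectral guarantee of Tirinzoni et al. (2020). It gives the price of dropping their rank assumption. That price must be paid even when the gaps and the task frequencies are only polynomially small.

The upper bounds have three limitations. The algorithm is not computationally efficient. It controls the return from $s_0$, rather than $\epsilon$-optimality at all states at once. Finally, when $b$ grows, the threshold is tight but the exponent below it is only placed between $mb/n$ and $mb^2/n$.

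## 5. Related Works

The closest work is Tirinzoni et al. (2020), from which we take the setting and the use of an information index. It builds on Brunskill and Li (2013) and Azar et al. (2013), where tasks are independent. The lower bounds of Feng et al. (2019) and Mutti and Tamar (2024) concern a single target task.

Kwon et al. (2022) learn latent bandits, which resemble the case $m=1$, without separation. Their bound is exponential in the smaller of the number of contexts and the episode length. Guo et al. (2023) use repeated observations to learn partially observable MDPs, but need distinguishable states. Shi et al. (2023) prove an exponential lower bound with partially queried states, in which the actions drive the hidden state. Here the agent has no effect on the chain. The exponential bound for uniform exploration goes back to Kearns et al. (1999). We know of no earlier trade-off between the budget and the number of tasks for a hidden chain.

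Several ingredients are borrowed. The hard instance adapts parity chains (Mossel and Roch, 2005) and combination locks (Krishnamurthy et al., 2016). Its mask is classical quadrature, used as in moment-matching lower bounds (Wu and Yang, 2020). Lemma 4 is a greedy form of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The forecaster follows Yang and Barron (1999). Complex analysis was used to undo missing observations by Moitra and Saks (2013). The splitting in Lemma 8 is a control variate, as in doubly robust estimation (Jiang and Li, 2016).

## 6. Conclusion

Knowing the order of tasks can make transfer cheap, but learning that order is subject to a different budget. With polynomially many tasks, the learner needs about $mb$ queries per task to match an agent that uses $b$. For constant $b$, smaller budgets cost $\exp(\widetilde\Theta(m/n))$ tasks. The exact exponent for growing $b$ remains open, as does an upper bound for $\epsilon$-optimality at all states.

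## A. Analysis of the Hard Instance

### A.1. Lemmas

**Lemma 1 (Mask).** *For each polynomial $P$ of degree at most $n$, the sum $\sum_iP(x_{v,i})$ does not depend on $v$. The numbers $x_{v,i}$ are at least $2/(M(n+1))^2$ apart.*

*Proof.* We have $\sum_i\cos(s\varphi_{v,i})=0$ for $1\le s\le n$, which gives the first claim.

Suppose two of the cosines are equal. Then $\varphi_{v,i}\equiv\pm\varphi_{v',i'}$, and so $a_v\equiv\pm a_{v'}\pmod{2\pi}$. Since $a_v,a_{v'}\in(0,\pi)$, the sign is positive, $v=v'$ and $i=i'$.

All the angles are odd multiples of $\beta=\pi/(2M(n+1))$. Distinct cosines of such angles differ by at least
$$\cos\beta-\cos3\beta=2\sin2\beta\sin\beta\ge16\beta^2/\pi^2.\qquad\square$$

**Lemma 2 (Chain and informed agent).** *The claims of Theorem 1 other than part 2 hold.*

*Proof.* We have $M\le40mn$ and $k=M(3n(n+1)L+2)\le30m^2n^3$. Two tasks differ in their label, their cue, their rewarded action or their mask, so the gap follows from Lemma 1.

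The carry is uniform at a start task and stays uniform, independently of the cues. Hence the stationary law is uniform within each phase. It gives mass $1/2$ to the exams and $1/(2L+2)$ to each other phase.

From any task, an exam is reached within $L+1$ steps. With probability at least $1/2$, a new start task follows within $L+1$ more steps. After another $L+1$ steps the chain is in an exam with uniform carry. That exam lasts until step $3(L+1)$ with probability at least $(1-\frac1{L+1})^{2L+2}\ge1/16$. So all $3(L+1)$-step laws share a component of mass $1/32$, and $\tau\le45\cdot3(L+1)\le14m$.

The informed strategy queries the label until it sees a start task. In lock task $t$ it queries the cues in $D_t$ and updates the carry. It then plays the carry at $s_0$, and queries the label until the next start task. Outside exams every policy is optimal. The expected number of exams before the first start task is at most $L+1\le m/10$, so the value is at least $1/2-1/10$. $\square$

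We compare the keyed chains with a *null* chain, in which the carry is redrawn uniformly on entering an exam. The training sequence and the evaluation block are two independent stationary *segments*.

For the analysis, we enlarge the transcript to a *record*. It includes each task's phase and the carry of each start and exam task. Also, if the learner does not find the cue of a lock task, we examine further cue states in a fixed order, until the cue is found or $n$ distinct ones have been examined in total. The task is *blank* if the cue is still not found.

**Lemma 3 (Indistinguishability).** *For a uniformly random key, the laws of the record satisfy*
$$\mathbb E_{\rm key}\,\mathrm{TV}(P_{\rm key},P_{\rm null})\le(h+m)\frac M2\Big(1-\frac{2b}{9n}\Big)^L.$$

*Proof.* Given the carry, any sequence of at most $n$ mask rewards has a probability of the form $\frac1{n+1}\sum_iP(x_{v,i})$ with $\deg P\le n$. The index $i$ does not affect later tasks. By Lemma 1, we may therefore replace $x_{v,i}$ by $x_{0,i}$ without changing the law of the record.

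After this replacement, each lock task is blank with conditional probability $2/3$ given the past. Given the record up to the end of a pass through the lock, the cues of its blank tasks are independent. Each is uniform on the set $O_t$ of the $2n$ cues not examined.

Under the two chains, the next entry of the record has the same conditional law, except possibly for the carry on entering an exam. If that pass began before the segment did, the carry is uniform under both chains.

Otherwise, let $\mu$ be the conditional law of the carry under the key, and let $\chi$ be a nontrivial character of $G$. Since $b\le n$,
$$|\hat\mu(\chi)|=\prod_{t\text{ blank},\ \chi(c_t)=-1}\Big(1-\frac{|D_t\cap O_t|}n\Big).$$
For a fixed record, the average of this product over keys is $(1-b/(3n))^{\#\text{blank}}$. Under the null chain, this has conditional mean $(1-2b/(9n))^L$ at the beginning of the pass.

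The distance from $\mu$ to the uniform law is at most $\frac12\sum_{\chi\ne1}|\hat\mu(\chi)|$. Coupling the two records entry by entry bounds their total variation by the null expectation of the sum of these distances. There are at most $h+m$ positions at which a pass can begin. $\square$

### A.2. Proof of Theorem 1

By Lemma 2, only part 2 remains. Under the null chain, the carry of a run of exams is uniform and independent of the phases and of all earlier observations. Within the block, the strategy tests at most $mn$ actions during such a run. So in any given exam it plays the right action with probability at most $(mn+1)/M\le1/10$, and its value is at most $1/20$.

The fraction of tasks that are correctly answered exams is a function of the record. Apply Lemma 3 with $M\le40mn$ and $L\ge m/20$, and choose a key whose value is at most the average. $\square$

## B. Analysis of the Algorithm

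### B.1. Definitions

A history $f$ defines a posterior under $E$ on the current task $\theta$, by Bayes' formula with the queries treated as fixed. This is the true conditional law whenever the queries of $f$ were chosen from $f$ and independent randomness. Let $I(z|f)$ be the mutual information between $\theta$ and the outcome of $z$ under this posterior.

A rule $g$ is *greedy* if, for all $f$ that are possible under $E$,
$$I(g(f)|f)\ge\max_zI(z|f)-2\log k/R.$$

Let $q_{f,z}$ be the predictive law of the outcome of $z$ under $E$, mixed with the uniform law with weight $1/R$. On histories that are impossible under $E$, take $q_{f,z}$ uniform.

Fix a second model $E'$ and a radius $\rho\ge2$, and set
$$\lambda=10\rho^2+4\log(RY),\quad\Lambda=8\lambda\log(8kR),\quad L_R=1+\log_2R,\quad\eta=\frac{48\Lambda L_R\log k}R.$$
We assume that $\Lambda\le R$, and write $\kappa=\eta B$.

The following test is used only in the analysis. Let $\mathcal P_z$ be the set of the at most $2k$ laws $\theta_z$ of the tasks of $E$ and $E'$. Given a positive law $q$, a group of outcomes raises an *alarm* if $\prod p(y)>2kR\prod q(y)$ for some $p\in\mathcal P_z$.

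Given $R$ outcomes of $z$, cut them into $R/s$ groups of size $s$, for each $s=1,2,4,\dots,R$. Define
$$K=\frac\Lambda R\cdot(\text{total number of alarms}),\qquad u(p,q)=\mathbb E_{p^{\otimes R}}\,e^{-K}.$$

We use the standard facts $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$ and $H^2(p^{\otimes s},q^{\otimes s})\le sH^2(p,q)$.

### B.2. Supporting Lemmas

**Lemma 4 (Sketches).** *Let $f'$ be a sketch of $f$ by a greedy rule, with outcomes drawn from $E$ given $f$. Then $\mathbb E\max_zI(z|f')\le3\log k/R$.*

*Proof.* By the chain rule, the expected information gains of $R$ successive queries sum to at most $\log k$. Average over $\nu$ and use greediness. $\square$

**Lemma 5 (Divergences).** *If $q\ge1/(RY)$ everywhere, then $\mathrm{KL}(p\|q)\le\lambda H^2(p,q)$. For complex $w$ with $|w|=\rho$,*
$$\|q+w(p-q)\|_1\le1+\tfrac\lambda2H^2(p,q).$$

*Proof.* Write $x=s^2=p(y)/q(y)$. If $s\le2$, then $\log s\le s-1$ gives
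$$x\log x-x+1\le(2s+1)(s-1)^2\le5(s-1)^2.$$
If $s>2$, the left side is at most $x\log x\le4(s-1)^2\log(RY)$. Averaging under $q$ proves the first claim.

For $v=w(x-1)$ we have $|1+v|\le1+\mathrm{Re}\,v+\min\{|v|^2/2,\,2|v|\}$. The same two cases bound the minimum by $5\rho^2(s-1)^2$. Average under $q$, noting that $v$ has mean zero. $\square$

**Lemma 6 (The test).** *Let $f'$ be as in Lemma 4.*

*(a) For $p\in\mathcal P_z$ and $u=u(p,q)$, we have $\lambda uH^2(p,q)\le1-u+\eta$.*

*(b) $\mathbb E\max_z\mathbb E[1-u(\theta_z,q_{f',z})\mid f']\le\eta$.*

*(c) Fix $z$ and $q$, compute $K$ from fresh outcomes, and let $\bar u=\exp(-\mathbb E[K\mid f'])$. Then $\mathbb E\big[\bar u+2|e^{-K}-\bar u|\big]\le1+\eta$.*

*Proof.* (a) Write $H^2=H^2(p,q)$ and $\ell_0=\log(8kR)$. If $H^2<\ell_0/R$, then $\lambda H^2\le\eta$ and we are done.

Otherwise choose a group size $s$ with $\ell_0\le sH^2\le2\ell_0$. Apply Markov's inequality to $\prod\sqrt{q/p}$. Under $p$, a group of size $s$ stays silent with probability at most $\sqrt{2kR}\,e^{-sH^2/2}\le1/2$. Since $\Lambda\le R$,
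$$u\le\Big(1-\frac\Lambda{4R}\Big)^{R/s}\le e^{-\Lambda/(4s)}\le e^{-\lambda H^2}.$$
Hence $\lambda uH^2\le u\log(1/u)\le1-u$.

(b) Under $q$, a group raises an alarm with probability at most $1/R$, by Markov's inequality and a union bound. Under $p$, a group of size $s$ therefore does so with probability at most $2/R+2sH^2(p,q)$. Summing over groups,
$$1-u\le\mathbb EK\le4\Lambda/R+2\Lambda L_RH^2(p,q).$$
Also $\mathbb E[H^2(\theta_z,q_{f',z})\mid f']\le2I(z|f')+4/R$. Now apply Lemma 4.

(c) Condition on $f'$. Write $K=\sum_s(\Lambda/s)F_s$, where $F_s$ is the fraction of groups of size $s$ that raise an alarm. Let $a_s=\mathbb E[F_s\mid\theta]$ and $\bar a_s=\mathbb Ea_s$.

The binomial variance gives $\mathbb E(\sqrt{F_s}-\sqrt{a_s})^2\le s/R$. Moreover, $\mathbb E(\sqrt{a_s}-\sqrt{\bar a_s})^2$ is at most the information about $\theta$ in one group's alarm, which is at most $sI(z|f')$. By the Euclidean triangle inequality,
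$$\Delta:=\mathbb E\big(\sqrt K-\sqrt{\mathbb EK}\big)^2\le\sum_s\frac\Lambda s\,\mathbb E\big(\sqrt{F_s}-\sqrt{\bar a_s}\big)^2\le2\Lambda L_R\Big(\frac1R+I(z|f')\Big).$$

The function $\phi(x)=e^{-x^2}$ satisfies $|\phi'|\le2\sqrt{1-\phi}$ and $|\phi''|\le2$. Taylor's formula at $\sqrt{\mathbb EK}$ gives
$$\bar u+2\,\mathbb E|e^{-K}-\bar u|\le\bar u+4\sqrt{(1-\bar u)\Delta}+2\Delta\le1+6\Delta.$$
Finally, $6\,\mathbb E\Delta\le\eta$ by Lemma 4. $\square$

### B.3. From One Experiment to All Strategies

Throughout this subsection, $g$ is greedy, and the transcript laws of $\mathsf X(g)$ under $E$ and $E'$ are within $\zeta$. Since the plan is uniform, the total variations conditional on each plan sum to at most $\Pi\zeta$.

To bound $d_b$, it suffices to consider a deterministic strategy with one query $z_i=z_i(y_1,\dots,y_{i-1})$ per slot, and a function $a(y_1,\dots,y_B)\in[0,1]$ of its answers. For $F\in\{E,E'\}$, let $\mathcal A_F(a)$ be the mean of $a$ under $F$.

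In slot $i$, let $p_i$ be the true law of the outcome of $z_i$. Let $q_i=q_{f,z_i}$, where $f$ is the primary history after its latest sketch, and let $u_i=u(p_i,q_i)$. The forecast $q_i$ is always computed from $E$, even when the data come from $E'$.

The *guided run* proceeds as follows in slot $i$.

1. It sketches the primary history.
2. It queries $z_i$ exactly $R+1$ times. The first $R$ outcomes give the statistic $K_i$ against $q_i$, and the last is the answer $y_i$.
3. With probability $1-e^{-K_i}$, it flags the slot and appends all $R+1$ outcomes to the primary history.

The answers have their true law. Let $N$ be the number of flagged slots.

**Lemma 7 (Few flags).** *Under $E$, we have $\mathbb EN\le9\kappa$.*

*Proof.* Let $P$ be the law of the run, including the hidden tasks, with the first $R$ outcomes of each unflagged slot summed out. An unflagged slot then contributes the factor $u_ip_i(y_i)$.

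Define a measure $P'$ by replacing this factor with $q_i(y_i)$, and by multiplying the factor of each flagged slot by $e^2$. In $P'$, the hidden tasks appear only through their prior and the likelihood of the primary history. Summing them out leaves the predictive laws of $E$. By Lemma 6(b), each slot multiplies the total mass by at most $1+e^2\eta$.

Jensen's inequality, Lemma 5 and Lemma 6(a) now give
$$e^2\kappa\ge\mathbb E_P\log\frac{P'}P\ge2\,\mathbb EN-\mathbb E\sum_iu_i\mathrm{KL}(p_i\|q_i)\ge2\,\mathbb EN-\mathbb E\sum_i(1-u_i+\eta).$$
The right side equals $\mathbb EN-\kappa$. $\square$

For disjoint sets of slots $\Omega_0$ and $\Omega_1$, the *partial run* differs from the guided run in two ways. Exactly the slots of $\Omega_0$ are flagged. In the *free* slots, those outside $\Omega_0\cup\Omega_1$, the answer $y_i$ is drawn from $q_i$. Define
$$\Phi_F(\Omega_0,\Omega_1)=\mathbb E_F\Big[a(y)\prod_{i\in\Omega_0}(1-e^{-K_i})\prod_{i\notin\Omega_0}e^{-K_i}\Big].$$
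This quantity still involves a test in every slot. The next lemma removes almost all of them.

**Lemma 8 (Partial runs).** *If $j\ge1$ and $|\Omega_0|+|\Omega_1|+j\le r$, then*
$$|\Phi_E-\Phi_{E'}|\le2^{1-j}e^\kappa+3\Pi\zeta.$$

*Proof.* Add the second sketch of $\mathsf X(g)$ to each slot. Let $\bar u_i$ be the quantity of Lemma 6(c), computed under $E$ from the full history after that sketch. Set $\bar u_i=1$ on histories that are impossible under $E$.

Go through the free slots in order, and in each one split
$$e^{-K_i}=\bar u_i+(e^{-K_i}-\bar u_i).$$
In the first branch, omit the $R+1$ queries of slot $i$. In the second, make them and add them to the full history.

This step is exact under either model. Indeed, consider the product of $a(y)$ and the later factors, none of which has been split yet. Its conditional mean depends only on the hidden tasks, the primary history and $y_1,\dots,y_i$. These are unaffected by the $R+1$ queries of a free slot.

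Stop splitting along a branch once the second term has been chosen $j$ times. Let $\Omega_2$ be the set of slots where it was chosen. Let $\mathrm{Main}_F$ be the sum of the terms with $|\Omega_2|<j$. All unsplit factors lie in $[0,1]$, so
$$|\Phi_F-\mathrm{Main}_F|\le\mathrm{Rem}_F:=\sum_{|\Omega_2|=j}\mathbb E_F\big|\text{product of the split factors}\big|.$$

Within a branch, the queries and the split factors are functions of the full history and independent randomness. So under $E$, Lemma 6(c) applies conditionally at each split. Consider the sum over current branches of $2^{|\Omega_2|}$ times the expected absolute product of the split factors. It starts at $1$, and each slot multiplies it by at most $1+\eta$. Hence $\mathrm{Rem}_E\le2^{-j}e^\kappa$.

Each branch makes the strategy's queries only in the slots of $\Omega_0\cup\Omega_1\cup\Omega_2$. Partition its expectation according to the values of these queries. Each piece is then the mean of a statistic of $\mathsf X(g)$ under one plan, with values in $[-1,1]$. To compute the statistic, simulate the free answers from the transcript, and return zero unless the strategy asks exactly the planned queries.

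Different pieces use different plans. Therefore $|\mathrm{Main}_E-\mathrm{Main}_{E'}|\le2\Pi\zeta$ and $\mathrm{Rem}_{E'}\le\mathrm{Rem}_E+\Pi\zeta$. $\square$

**Lemma 9 (Small budgets).** *Take $\rho=2$ and*
$$J=\lceil18\kappa/\alpha\rceil,\qquad d=J+\lceil\kappa+\log_2(8/\alpha)\rceil,\qquad X=(B+1)^J(2B+1)^d,$$
$$j=\lceil2\kappa+\log_2(16X/\alpha)\rceil,\qquad r=J+d+j,\qquad\zeta=\alpha/(24\Pi X).$$
*Then $d_b(E,E')\le\alpha$.*

*Proof.* Write $\mathbb E_F[a(y)\mathbb 1\{N\le J\}]$ as a sum over guided runs, as in Lemma 7. In each unflagged slot, replace the factor $u_ip_i(y_i)$ by $u_i\,(q_i+w(p_i-q_i))(y_i)$. This defines a polynomial $G_F(w)$ whose value at $1$ is the original expectation.

For $|w|=2$, Lemmas 5 and 6(a) give
$$u_i\|q_i+w(p_i-q_i)\|_1+\tfrac12(1-u_i)\le1+\eta/2.\tag{1}$$
Use $\mathbb 1\{N\le J\}\le2^{J-N}$, condition on the hidden tasks, and sum over the slots from last to first. This gives $|G_F(w)|\le2^Je^{\kappa/2}$. By Cauchy's estimate, the coefficients of degree above $d$ contribute at most $2^{J-d}e^{\kappa/2}\le\alpha/8$ to $G_F(1)$.

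To expand the remaining coefficients, choose the flagged set and at most $d$ other slots. In each of the latter, choose either $p_i$ or $-q_i$. This yields at most $X$ terms $\pm\Phi_F(\Omega_0,\Omega_1)$, with $|\Omega_0|\le J$ and $|\Omega_1|\le d$, and the list is the same for both models. By Lemma 8, each term differs between the models by at most $\alpha/(4X)$. Hence $|G_E(1)-G_{E'}(1)|\le\alpha/2$.

By Lemma 7, $\mathbb P_E(N>J)\le\alpha/2$. Therefore
$$\mathcal A_{E'}(a)\ge G_{E'}(1)\ge G_E(1)-\alpha/2\ge\mathcal A_E(a)-\alpha.$$
This holds for every $a$, which proves the claim. $\square$

**Lemma 10 (Large budgets).** *In the light variant, take $\rho=17/\alpha$ and $\zeta=\alpha/(4\Pi)$. If $\kappa\le\alpha/8$, then $d_b(E,E')\le\alpha$.*

*Proof.* Consider the run with one primary sketch per task, no flags, and every answer drawn from $q_i$. In this run under $F$, let $\mathcal S_F(a)$ be the mean of $a$, and let $x_F$ be the mean of $\sum_i(1-u_i)$.

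Lemma 6(b) gives $x_E\le\kappa$. The quantity $\mathcal S_F(a)$ needs no marked slot, and each summand of $x_F$ needs one. As in Lemma 8, it follows that $|\mathcal S_E(a)-\mathcal S_{E'}(a)|\le\Pi\zeta$ and $x_{E'}\le\kappa+\Pi\zeta$.

Let
$$G_F(w)=\mathbb E_F\sum_ya(y)\prod_iu_i\,(q_i+w(p_i-q_i))(y_i).$$
Inequality (1) holds on $|w|=\rho$, so $|G_F|\le e^{\kappa/2}\le2$ there. Cauchy's estimate gives $|G_F(1)-G_F(0)|\le2/(\rho-1)\le\alpha/8$. Hence
$$\mathcal A_F(a)\ge G_F(1)\ge G_F(0)-\alpha/8\ge\mathcal S_F(a)-x_F-\alpha/8.$$
Applying this also to $1-a$ gives $|\mathcal A_F(a)-\mathcal S_F(a)|\le x_F+\alpha/8$. Altogether,
$$|\mathcal A_E(a)-\mathcal A_{E'}(a)|\le\alpha/4+2\kappa+2\Pi\zeta\le\alpha.\qquad\square$$

### B.4. Main Results

It remains to obtain a greedy rule without knowing $E$. Set
$$\xi=(12R\log(eY))^{-2},\qquad\zeta_0=\frac{\xi\zeta}{24BRSA}.$$

**Lemma 11 (Audit).** *Suppose that the transcript laws of $\mathsf X^+(g_Q)$ under $E$ and $E'$ are both within $\zeta_0$ of the law under $Q$. Then, for some greedy rule $g$, the laws of $\mathsf X(g)$ under $E$ and $E'$ are within $\zeta$.*

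*Proof.* Let $E^R_z(\cdot|f)$ be the law that $E$ predicts for $R$ repetitions of $z$. The outcomes are independent given $\theta$, so
$$\Psi(E^R_z(\cdot|f))=I(z|f)-I(\theta;y_1,\dots,y_R\mid f)/R.$$
The subtracted term lies in $[0,\log k/R]$.

Call $f$ *bad* if it is possible under $E$ and $\mathrm{TV}(E^R_z(\cdot|f),Q^R_z(\cdot|f))>\xi$ for some $z$. By Fano's inequality, laws on $D$ points at distance at most $\xi$ have entropies within $\xi\log D+2\sqrt\xi$. So if $f$ is possible and not bad, the indices under $E$ and $Q$ differ by at most $2\xi\log Y+4\sqrt\xi\le1/(2R)$. Thus $g_Q(f)$ satisfies the greedy condition.

Let $g$ maximize $I(\cdot|f)$ on bad histories and agree with $g_Q$ elsewhere. Then $g$ is greedy.

Let $\beta$ be the probability under $E$ that $\mathsf X(g_Q)$ calls its rule on a bad history. The total variations between $E$ and $Q$ conditional on each audit $(c,z)$ sum to at most $4BRSA\,\zeta_0$. Plans and sketch lengths do not depend on outcomes. So, given the argument $f$ of the $c$-th call, the audit outcomes have laws $E^R_z(\cdot|f)$ and $Q^R_z(\cdot|f)$, whether $f$ is primary or full.

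The mean distance between conditional laws is at most twice the distance between the joint laws. Markov's inequality and a union bound then give $\beta\le8BRSA\,\zeta_0/\xi$.

The laws of $\mathsf X(g_Q)$ under $E$ and $E'$ are within $4\zeta_0$. Replacing $g_Q$ by $g$ changes them by at most $\beta$ and $\beta+4\zeta_0$, respectively. The resulting distance is at most $8\zeta_0+2\beta\le\zeta$. $\square$

**Proof of Theorem 2.** Because of the skipped tasks, the blocks can be coupled with independent stationary blocks, except with probability $\delta/2$. We work with independent blocks.

Let $d_0=\max\{k,Y\}$ and $G_0=2d_0N_0m(n+1)$. The grid consists of the models whose probabilities are all positive multiples of $1/G_0$. Its size is at most $G_0^{D_0}$, where $D_0=k+k^2+kSAY$.

Every probability vector $p$ of length at most $d_0$ has a grid vector $p'\ge(1-d_0/G_0)p$. To obtain it, take the entries $(\lfloor(G_0-d_0)p\rfloor+1)/G_0$ and add the leftover mass anywhere. The likelihood of all the data is a polynomial in the model's probabilities, with nonnegative coefficients and degree at most $N_0m(n+1)$. So some grid model gives every data set at least half of its likelihood under $E$.

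By the chain rule, the expected divergences between the laws of each round's transcript under $E$ and $Q$ therefore sum to at most $D_0\log G_0+\log2$. Choose the least $N_0$ with
$$N_0\ge\frac{D_0\log G_0+1}{\delta\zeta_0^2}.$$
By Pinsker's and Markov's inequalities, $E$ meets the tolerance of Step 4 with probability at least $1-\delta/2$. In that case the returned $\hat E$ meets it too, and Lemma 11 applies with $E'=\hat E$. The number of tasks is $h=N_0(m+\tau\lceil\log_2(2N_0/\delta)\rceil)$.

For part 1, use the light variant, with $R$ the largest power of two not exceeding $n/4$. Then $\Lambda=O(\ell^2/\alpha^2)\le R$ and $\kappa=O(mb\,\ell^4/(\alpha^2n))\le\alpha/8$. Lemma 10 applies, and $1/\zeta_0$ is polynomial.

For part 2, let $R$ be the largest power of two not exceeding $n/(4b)$. Then $\Lambda=O(\ell^2)\le R$ and $\kappa=O(\ell^4mb^2/n)$. Lemma 9 applies, with $J+d=O((1+\kappa)/\alpha)$ and $r=O(\ell(1+\kappa)/\alpha)$. Thus $\log(1/\zeta_0)=O(\ell^2(1+\kappa)/\alpha)$, which gives the stated bound. $\square$

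**Proof of Corollary 1.** Let $\alpha=1/80$, $\delta=1/20$ and $b'=b+\lceil\log(1/\alpha)/(1-\gamma)\rceil$. Extend any $b$-strategy $\sigma$ by rolling out each $\pi_t$ from $s_0$ for $b'-b$ steps with the generative model. The average normalized return of these rollouts lies in $[0,1]$, and its mean lies in $[\mathrm{Val}(\sigma)-\alpha,\mathrm{Val}(\sigma)]$.

So $d_{b'}(E,\hat E)\le\alpha$ implies $|\mathrm{Val}_E(\sigma)-\mathrm{Val}_{\hat E}(\sigma)|\le2\alpha$ for all $\sigma$. The best $b$-strategy for $\hat E$ then loses at most $4\alpha+\delta=1/10$ in expectation. Theorem 2 with $b'$ in place of $b$ gives both upper bounds; in part 1, any budget above the threshold is left unused.

For $b\le n\le mb$ and $m\ge40$, the instance of Section 3 has $k,S,A,U,\tau\le(mb)^6$. A successful learner has expected value at least $3/10$ for every key. Theorem 1 then forces $h+m\ge e^{mb/(90n)}/(80mn)$, which gives both lower bounds. $\square$
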